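\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\Au}{{\cal A}(u)}
\newcommand{\pf}{\noindent{\bf Proof}: }

\begin{document}

\title{Q-Markov Priors \\ with Non-Markov Posterior Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balan (2004) proved that, for a $\cQ$-Markov prior and a fixed index set $B$, the posterior has the Markov property at $B$ for almost every sample. We show that the null set cannot be chosen independently of $B$: on $[0,1]^d$, for every $d\ge1$, there is a $\cQ$-Markov prior whose posterior is almost surely not set-Markov. For one observation and priors with uniform mean, we determine how large the family of exceptional rectangles can be. We then consider regular priors, whose prediction kernels are outer continuous along the paths. If $d=1$, the posterior of every regular prior is almost surely set-Markov. For every $d\ge2$ this is false.
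\end{abstract}

\section{Introduction}

In Bayesian nonparametric statistics, the distribution $P$ of a sample $\uX=(X_1,\ldots,X_n)$ is itself random. A class of laws for $P$ is conjugate if, whenever the prior lies in the class, so does the posterior given $\uX=\ux$, for almost every $\ux$. This property allows one to use the posterior as the prior for the next experiment.

The classical examples are the Dirichlet processes of Ferguson (1973) and the neutral to the right processes of Doksum (1974); see James (2006) for a spatial extension of the latter. Balan (2004) proposed a much larger class, based on the set-Markov property of Balan and Ivanoff (2002). (On $[0,1]^d$ this property says that, for every finite union $B$ of rectangles $[0,t]$, the restrictions of $P$ to $B$ and $B^c$ are independent given $P(B)$. The prior is $\cQ$-Markov if it also has a transition system $\cQ$.) By Theorem 3.4 of that paper, a $\cQ$-Markov prior satisfies:
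\begin{equation}\label{weak}
\mbox{for every $B$, for almost every $\ux$, the posterior is Markov at $B$.}
\end{equation}
The subclass of Markov jump priors on the line was studied further in Balan (2007). Conjugacy in the sense of the first paragraph is the stronger statement:
\begin{equation}\label{strong}
\mbox{for almost every $\ux$, for every $B$, the posterior is Markov at $B$.}
\end{equation}
Following a remark of a referee, Balan (2004) points out that the posterior kernels may not form a genuine transition system, and defines the posterior Markov property in the sense of (\ref{weak}). There are uncountably many sets $B$, and conditional independence does not pass to weak limits, so (\ref{strong}) does not follow by approximation. We know of no published result that decides it.

In the present paper we find how far (\ref{weak}) can be improved on $[0,1]^d$. First, (\ref{strong}) is false in every dimension. What fails is conditional independence itself, so no choice of versions of the kernels can restore it. In fact the exceptional rectangles can be prescribed. Let $E$ be a Borel set of pairs $(x,t)$, with $0<\mbox{vol}\,[0,t]<1$, whose sections are $\sigma$-compact for fixed $x$ and Lebesgue null for fixed $t$. Then some $\cQ$-Markov prior with uniform mean has a posterior which, given almost any single observation $x$, fails to be Markov at $[0,t]$ exactly when $(x,t)\in E$ (Theorem \ref{realize}). Conversely, for every set-Markov prior with uniform mean the exceptional rectangles lie in such a set (Proposition \ref{upper}).

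Second, one may hope to recover (\ref{strong}) from a Feller-type assumption. We call a $\cQ$-Markov prior regular if its prediction of the future is outer continuous along the paths, which is the usual route to the strong Markov property. Our main result is that the answer now depends on the dimension: {\em every regular prior on $[0,1]^d$ satisfies (\ref{strong}) if and only if $d=1$} (Theorems \ref{line} and \ref{plane}). For $d\ge2$ and any $\varepsilon\in(0,1)$, we construct a regular prior whose posterior fails to be set-Markov with probability at least $1-\varepsilon^n$.

The positive result belongs to the circle of ideas on conditional independence at random times which are not stopping times (Millar, 1978; Getoor and Sharpe, 1979). Its proof adapts the classical proof of Motoo's theorem on densities of additive functionals (see Sharpe, 1988). The example in the plane exploits the bad behaviour of conditional probabilities along incomparable sets, as does the divergent two-parameter martingale of Dubins and Pitman (1980). Both of our constructions use the familiar device of storing information in the digits of a real number. Measures for which a whole family of linear functionals is almost surely injective, as in Section 3, also occur in Bara\'nski, Gutman and \'Spiewak (2023).

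Section 2 contains the definitions and recalls (\ref{weak}).

In Section 3 we bound the family of exceptional rectangles and show that the bound is attained.

In Section 4 we prove (\ref{strong}) for regular priors on the line.

In Section 5 we construct the regular counterexample for $d\ge2$.

Appendix A proves two elementary lemmas, and Appendix B states the classical results that we use.

\section{Q-Markov priors and regular priors}

Let $\cX=[0,1]^d$, with Lebesgue measure $\lambda$. Let $\Au$ consist of $\emptyset$ and the finite unions of rectangles $[0,t]$, $t\in\cX$. We give it the Hausdorff topology, with $\emptyset$ isolated. Let ${\cal M}$ be the compact metrizable space of Borel measures on $\cX$ of mass at most $1$, with the weak topology.

A {\em prior} is the law $\Pi$ of a random element $P$ of ${\cal M}$ of mass $1$. Its {\em mean} is the measure $\cE[P(\cdot)]$, where $\cE$ denotes expectation. We write $P_B:=P(B)$ and $P|_B:=P(\cdot\cap B)$. The $\sigma$-field ${\cal F}_B:=\sigma(P|_B)$ is generated by the masses of the rectangles $[0,t]\subseteq B$. Conditional independence is denoted by $\perp$.

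\begin{definition}
{\bf (a)} $\Pi$ is {\bf Markov at} $B$ if $P|_B\perp P|_{B^c}\mid P_B$. It is {\bf set-Markov} if it is Markov at every $B\in\Au$.

\noindent{\bf (b)} A family $\cQ=(Q_{BB'})_{B\subseteq B'}$ of transition probabilities on $[0,1]$ is a {\bf transition system} if
$$Q_{BB''}(z;\cdot)=\int Q_{B'B''}(z';\cdot)\,Q_{BB'}(z;dz')$$
for all $B\subseteq B'\subseteq B''$ in $\Au$ and all $z\in[0,1]$. The prior is {\bf $\cQ$-Markov} if, for such a family, $Q_{BB'}(P_B;\cdot)$ is the conditional law of $P_{B'}$ given ${\cal F}_B$ whenever $B\subseteq B'$.
\end{definition}

By Proposition 1 and Lemma 3 of Balan and Ivanoff (2002), part (a) agrees with their definition, and every $\cQ$-Markov prior is set-Markov.

Let $X_1,\ldots,X_n$ be independent with law $P$, given $P$. We denote by $\alpha_n$ the law of $\uX$, and by $\Pi^{(\ux)}$ a regular conditional law of $P$ given $\uX=\ux$. Statements about $\alpha_n$-almost all $\ux$ do not depend on the version. We use the theorem of Balan (2004) in the following form, and include a short proof for completeness.

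\begin{proposition}[Balan]\label{balan}
If $\Pi$ is set-Markov and $B\in\Au$, then $\Pi^{(\ux)}$ is Markov at $B$ for $\alpha_n$-almost all $\ux$.
\end{proposition}

\pf Let $I=\{i:X_i\in B\}$. On $\{I=J\}$, the law of $\uX$ given $P$ is $\prod_{i\in J}P|_B(dx_i)\prod_{i\notin J}P|_{B^c}(dx_i)$. Since the two restrictions are independent given $P_B$, we get
$$(P|_B,(X_i)_{i\in I})\perp(P|_{B^c},(X_i)_{i\notin I})\mid(P_B,I).$$
Hence $P|_B\perp P|_{B^c}\mid(P_B,\uX)$, and Lemma \ref{ci}(a) applies. $\Box$

\begin{definition}
A $\cQ$-Markov prior is {\bf regular} if there are probability measures $L_B(z;\cdot)$ on ${\cal M}$, Borel in $(B,z)\in\Au\times[0,1]$, such that:

\noindent{\bf (R1)} for each $B$, $L_B(P_B;\cdot)$ is the conditional law of $P|_{B^c}$ given ${\cal F}_B$;

\noindent{\bf (R2)} almost surely, $L_{B_k}(P_{B_k};\cdot)\to L_B(P_B;\cdot)$ weakly, for all $B\in\Au$ and all sequences $B_k\downarrow B$ in $\Au$.
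\end{definition}

{\em Comments}: 1. The Dirichlet process with parameter $\alpha$ is regular. Here $L_B(z;\cdot)$ is the law of $1-z$ times a Dirichlet process with parameter $\alpha|_{B^c}$, or of the zero measure if $\alpha(B^c)=0$.

2. Regularity gives a strong Markov property. Indeed, (R1) extends at once to stopping sets with finitely many values, and (R2) carries it to their decreasing limits in $\Au$. On the line we give the details in Lemma \ref{SM}.

\section{The exceptional rectangles of a posterior distribution}

For a prior $\Pi$, let
$$N(\Pi):=\{t\in\cX:\Pi\mbox{ is not Markov at }[0,t]\}.$$
Let $H(\Pi)$ be the union of those hyperplanes $\{t\in\cX:t_i=s\}$ which are charged by the mean of $\Pi$. There are at most countably many of them.

\begin{lemma}\label{borel}
The sets $\{(\Pi,t):t\in N(\Pi)\}$ and $\{(\Pi,t):t\in H(\Pi)\}$ are Borel. For every $\Pi$, the set $N(\Pi)\cup H(\Pi)$ is $\sigma$-compact.
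\end{lemma}

\pf Take countable dense sets ${\cal C}\subseteq C({\cal M})$ and ${\cal C}'\subseteq C[0,1]$. For $h\in{\cal C}$ and $B=[0,t]$ put
\begin{align*}
a_h(\Pi,t)&:=\sup_{k\in{\cal C}}\cE[2h(P|_{B^c})k(P|_B)-k(P|_B)^2],\\
b_h(\Pi,t)&:=\sup_{k\in{\cal C}'}\cE[2h(P|_{B^c})k(P_B)-k(P_B)^2].
\end{align*}
These Borel functions are the squared $L^2$-norms of $\cE[h(P|_{B^c})|{\cal F}_B]$ and $\cE[h(P|_{B^c})|P_B]$. Hence $t\in N(\Pi)$ if and only if $a_h>b_h$ for some $h$. The functions $(\Pi,t)\mapsto\cE[P\{y:y_i=t_i\}]$ are also Borel. This proves the first statement.

If $t_k\to t\notin H(\Pi)$, then almost surely $P|_{[0,t_k]}\to P|_{[0,t]}$ in total variation. So $a_h$ and $b_h$ are lower semicontinuous in $t$ on $\cX\setminus H(\Pi)$. In this subspace $N(\Pi)$ is the union, over $h$ and rational $r$, of the $F_\sigma$ sets $\{a_h>r\}\cap\{b_h\le r\}$. Therefore $N(\Pi)\cup H(\Pi)$ is an $F_\sigma$ subset of $\cX$. $\Box$

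\vspace{3mm}

We call $B\in\Au$ {\em proper} if $0<\lambda(B)<1$. The corners of the proper rectangles form the set $\cX_0:=(0,1]^d\setminus\{(1,\ldots,1)\}$.

\begin{definition}
A Borel set $E\subseteq\cX\times\cX_0$ is {\bf admissible} if $E_x:=\{t:(x,t)\in E\}$ is $\sigma$-compact for every $x$, and $\lambda\{x:(x,t)\in E\}=0$ for every $t$.
\end{definition}

\begin{proposition}\label{upper}
Let $\Pi$ be set-Markov.

(a) For $\alpha_n$-almost all $\ux$, the set $N(\Pi^{(\ux)})$ is contained in a $\lambda$-null $\sigma$-compact set. In particular it is meagre.

(b) If $\Pi$ has mean $\lambda$ and $n=1$, there is an admissible set $E$ such that $N(\Pi^{(x)})\subseteq E_x$ for $\lambda$-almost all $x$.
\end{proposition}

\pf Part (a) follows from Proposition \ref{balan}, Lemma \ref{borel} and Fubini's theorem. For (b), let $E_x:=(N(\Pi^{(x)})\cup H(\Pi^{(x)}))\cap\cX_0$. The posterior means average to $\lambda$, so a fixed hyperplane is charged only for a null set of $x$. With Proposition \ref{balan} and Lemma \ref{borel}, this shows that $E$ is admissible. Almost every posterior gives no mass to the faces $\{y_i=0\}$, and is then trivially Markov at $[0,t]$ for all $t\notin\cX_0$. $\Box$

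\vspace{3mm}

We now fix an admissible set $E$ and construct a prior which realizes it. The measure $P$ will have an atom at a uniform point $\tau$, and its density will contain a hidden sign. The number $P_{[0,t]}$ can fail to reveal the sign only if $t\in E_\tau$, apart from an event that remains null under the posterior. For fixed $t$, the event $\{t\in E_\tau\}$ is null under the prior, but observing $\tau$ gives it positive probability.

By (B1) of Appendix B, $E=\bigcup_{k\ge1}K^k$, where the $K^k$ are Borel sets with compact sections $K^k_x$. Choose smooth functions $D_j\ge0$ on $\cX$, $j\ge1$, not identically zero and with compact support in $\cX_0$, which have the following property. For every $t\in\cX_0$ and every neighbourhood $U$ of $t$, there are infinitely many $j$ with $D_j(t)>0$ and ${\rm supp}\,D_j\subseteq U$. Let $\psi_j:=\partial_1\cdots\partial_dD_j$, and scale $D_j$ so that $|\psi_j|\le1/4$. Then
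$$\int_{[0,t]}\psi_j\,d\lambda=D_j(t),\qquad\int_{\cX}\psi_j\,d\lambda=0.$$

Take independent random variables as follows: $\tau$ with law $\lambda$, an integer $\kappa\ge1$ equal to $k$ with probability $2^{-k}$, a fair sign $\theta$, and fair bits $\zeta_1,\zeta_2,\ldots$ Call $j$ {\em free} if ${\rm supp}\,D_j\cap K^\kappa_\tau=\emptyset$. By (B1) this is a Borel condition on $(\tau,\kappa)$.

Define $\omega\in\Omega:=\{0,1\}^{\bf N}$ as follows. Its odd digits are the image of $(\tau,\kappa)$ under a fixed Borel bijection $\cX\times{\bf N}\to\Omega$. Its even digits are $\omega_{2j}:=\zeta_j1_{\{j\ {\rm free}\}}$.

For a finite binary word $v$, let $\nu(v)$ be the integer with binary expansion $1v$. Put
$$c(\omega):=\sum_{k\ge1}\omega_k10^{-\nu(\omega_1\ldots\omega_{k-1})},\qquad\Psi_\omega:=\sum_{j\ge1}\omega_{2j}10^{-4^j}\psi_j,\qquad\varphi(y):=\sum_{i=1}^d\Big(\frac12-y_i\Big),$$
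and
\begin{equation}\label{prior1}
f:=1+\frac1d\Big\{(c(\omega)-\cE[c])\,\varphi+\theta\Psi_\omega\Big\},\qquad P:=\frac12\delta_\tau+\frac12f\,d\lambda .
\end{equation}
Then $f$ is a continuous probability density with values in $[1/2,3/2]$, and $P$ has mean $\lambda$. We regard $P$ as a Borel function of $(\omega,\theta)\in\Theta:=\Omega\times\{-1,1\}$, and we write $b_B(\omega):=\int_B\Psi_\omega\,d\lambda$.

The first lemma shows how much can be read from the single number $P_B$.

\begin{lemma}\label{decode}
For every proper $B$ there is a countable set $\Omega_B\subseteq\Omega$ with the following property. If $\omega,\omega'\notin\Omega_B$ and $P_B(\omega,\theta)=P_B(\omega',\theta')$, then $\omega=\omega'$ and $(\theta-\theta')b_B(\omega)=0$.
\end{lemma}

\pf Let $a:=\int_B\varphi\,d\lambda$. A section of $B$ in a coordinate direction is empty or is an interval $[0,s]$. The indicator of this interval has variance $s(1-s)=2\int_0^s(\frac12-y)dy$. So (B4) gives $\lambda(B)\lambda(B^c)\le2a$. Hence $a>0$ and
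$$\Big|\int_B\psi_j\,d\lambda\Big|\le\frac14\min\{\lambda(B),\lambda(B^c)\}\le a.$$

The fractional part of $2P_B$ is $\int_Bf\,d\lambda$. Thus $P_B$ determines
$$Y_\theta(\omega):=a\,c(\omega)+\theta\,b_B(\omega).$$
Let $\omega\ne\tilde\omega$ have longest common prefix $v$, of length $k-1$. Then $10^{\nu(v)}|c(\omega)-c(\tilde\omega)|\in[8/9,10/9]$. Since $\nu(v)<2^k$, we also have
$$|b_B(\omega)-b_B(\tilde\omega)|\le a\sum_{2j\ge k}10^{-4^j}\le\frac a9\,10^{-\nu(v)}.$$
Consequently, for either sign $\theta$,
\begin{equation}\label{dist}
\frac79\,a\,10^{-\nu(v)}\le|Y_\theta(\omega)-Y_\theta(\tilde\omega)|\le\frac{11}9\,a\,10^{-\nu(v)}.
\end{equation}
So each $Y_\theta$ is injective. Moreover, the distance in (\ref{dist}) determines $\nu(v)$, and hence the word $v$.

Let $\Delta$ be the set of pairs $(\omega,\omega')$ with $\omega\ne\omega'$ and $Y_1(\omega)=Y_{-1}(\omega')$. Take two such pairs $(\omega,\omega')$ and $(\tilde\omega,\tilde\omega')$ with $\tilde\omega\ne\omega$. Then
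$$Y_1(\omega)-Y_1(\tilde\omega)=Y_{-1}(\omega')-Y_{-1}(\tilde\omega').$$
By (\ref{dist}), the longest common prefix of $\omega,\tilde\omega$ equals that of $\omega',\tilde\omega'$. It is therefore a common prefix of $\omega$ and $\omega'$, so its length is bounded independently of $\tilde\omega$. Hence every point of the first projection of $\Delta$ is isolated in that projection, which is therefore countable. As $Y_{-1}$ is injective, $\Delta$ is countable. We take for $\Omega_B$ the union of its two projections. $\Box$

\begin{lemma}\label{zero}
To every proper $B$ one can assign a point $t_B\in\cX_0$, with $t_{[0,t]}=t$, so that the following hold conditionally on any value of $(\tau,\kappa)$, with $K:=K^\kappa_\tau$.

(a) The law of $\omega$ has no atoms.

(b) If $t_B\notin K$, then $b_B(\omega)\ne0$ a.s. If $t\in K$, then $b_{[0,t]}(\omega)=0$.

(c) If $K$ has empty interior, then a.s. there is no nonempty open set on which $\Psi_\omega$ vanishes identically.
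\end{lemma}

\pf (a) The set $K$ is compact and $\cX_0$ is not, so infinitely many $j$ are free.

(b) By inclusion--exclusion, $1_B=\sum_{t\in F}r_t1_{[0,t]}$ almost everywhere, where $F\subseteq\cX_0$ is finite and nonempty and the $r_t$ are nonzero integers. Choose $t_B\in F$. If $t_B\notin K$, there are infinitely many free $j$ such that $D_j$ is positive at $t_B$ and zero on the rest of $F$. For these $j$ we have $\int_B\psi_j\,d\lambda\ne0$, so $b_B(\omega)$ has no atoms by Lemma \ref{levy}. If $t\in K$, then $D_j(t)=0$ for every free $j$.

(c) A nonempty open set $U$ contains the supports of infinitely many $D_j$ with $j$ free, and these supports can be chosen pairwise disjoint. Given all the other bits, at most one choice of the corresponding bits $\zeta_j$ makes $\Psi_\omega$ vanish on $U$. Let $U$ run through a countable base. $\Box$

\vspace{3mm}

We can now show that Proposition \ref{upper}(b) is sharp. For a sample $\ux$, let $J(\ux)$ be the set of indices $i$ such that $x_i$ is a repeated value. If there are no repeated values, let $J(\ux):=\{1,\ldots,n\}$.

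\begin{theorem}\label{realize}
For every $d\ge1$ and every admissible set $E$, there is a $\cQ$-Markov prior $\Pi$ with mean $\lambda$ such that, for every $n\ge1$ and $\alpha_n$-almost all $\ux$,
$$N(\Pi^{(\ux)})=\bigcup_{i\in J(\ux)}E_{x_i}.$$
In particular, $N(\Pi^{(x)})=E_x$ for $\lambda$-almost all $x$.
\end{theorem}

\pf Let $\Pi$ be the law of (\ref{prior1}). Let $\pi$ be the law of $(\omega,\theta)$, and let $\pi_x$ be its law when $\tau$ is set equal to $x$.

We first construct the transition system. Let $B$ be proper. By admissibility $t_B\notin E_\tau$ a.s., so $b_B\ne0$ a.s. by Lemma \ref{zero}(b). By Lemmas \ref{decode} and \ref{zero}(a), $P_B$ is injective on a Borel set $G_B\subseteq\Theta$ of $\pi$-measure one. Remove an uncountable Borel null set from $G_B$. Then $G_B$ and its image both have uncountable Borel complements. By (B2), the restriction of $P_B$ to $G_B$ extends to a Borel isomorphism $\iota_B:\Theta\to[0,1]$. For $B\subseteq B'$ define
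$$Q_{BB'}(z;\cdot):=\left\{\begin{array}{ll}
\mbox{the law of }P_{B'}&\mbox{if }\lambda(B)=0,\\
\delta_{\iota_{B'}(\iota_B^{-1}(z))}&\mbox{if $B$ and $B'$ are proper},\\
\delta_1&\mbox{if }B'=\cX.
\end{array}\right.$$
Since $\iota_B=P_B$ a.s., these kernels satisfy the Chapman--Kolmogorov equation for every $z$, and $\Pi$ is $\cQ$-Markov.

Next we identify the posterior up to equivalence, by expanding $(\frac12\delta_\tau+\frac12f\,d\lambda)^{\otimes n}$. If $\ux$ has no repeated value, the posterior law $\pi'$ of $(\omega,\theta)$ is proportional to
$$\prod_{l=1}^nf(x_l)\,d\pi+\sum_{i=1}^n\ \prod_{l\ne i}f(x_l)\,d\pi_{x_i}.$$
Otherwise there is almost surely only one repeated value $x$, and $\pi'$ is proportional to $\prod_{l\notin J(\ux)}f(x_l)\,d\pi_x$. Thus $\pi'$ is equivalent either to $\pi+\sum_{i\in J(\ux)}\pi_{x_i}$ or to $\sum_{i\in J(\ux)}\pi_{x_i}$. By Fubini's theorem we may assume that every $E_{x_i}$ is $\lambda$-null. Then the following hold under $\pi'$:
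\begin{itemize}
\item the law of $\omega$ has no atoms;
\item both values of $\theta$ have positive conditional probability given $\omega$;
\item a.s., $\Psi_\omega$ vanishes identically on no nonempty open set.
\end{itemize}

Fix such a sample, and let $B=[0,t]$ with $t\in\cX_0$ arbitrary. By Lemma \ref{zero}(b), $\pi'(b_B=0)>0$ if and only if $t\in E_{x_i}$ for some $i\in J(\ux)$.

If $\pi'(b_B=0)=0$, then $P$ is $\pi'$-a.s. a function of $P_B$, by Lemma \ref{decode}. So the posterior is Markov at $B$.

Suppose that $\pi'(b_B=0)>0$. By Lemma \ref{decode}, $\omega$ is still a.s. a function of $P_B$. Both $B$ and $B^c$ have interior points, so $\theta$ is a.s. a function of $(P_B,P|_B)$, and also of $(P_B,P|_{B^c})$. If the posterior were Markov at $B$, Lemma \ref{ci}(b) would make $\theta$ a function of $P_B$. This is impossible, because $P_B$ is a function of $\omega$ alone on $\{b_B=0\}$.

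Finally, the points $t\notin\cX_0$ were dealt with in the proof of Proposition \ref{upper}. $\Box$

\vspace{3mm}

{\bf Examples}:
\begin{enumerate}
\item Let $E_x=\{x\}\cap\cX_0$. For every $n$, the posterior is almost surely not set-Markov. Hence it is not $\cQ'$-Markov for any transition system $\cQ'$.
\item Let $E_x=(x+F)\cap\cX_0$, where $F\subseteq{\bf R}^d$ is any $\sigma$-compact Lebesgue null set. For a suitable $F$, the exceptional corners have Hausdorff dimension $d$ in every nonempty open subset of $\cX$.
\end{enumerate}

\section{The posterior distribution of a regular prior on the line}

In this section $d=1$ and $\Pi$ is regular. If the posterior failed to be Markov, we could select a time of failure $g(\ux)$. We will show that past and future are conditionally independent at every random time $g(\uX)$, although it need not be a stopping time.

For $t\ge0$, let $Z_t:=P([0,t])$, and let $\uX^t$ be obtained from $\uX$ by replacing the entries larger than $t$ with the symbol $\infty$. Put
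$$Y_t:=(Z_t,\uX^t),\qquad R_t:=(P|_{(t,\infty)},\uX),\qquad\cG^0_t:=\sigma(P|_{[0,t]},\uX^t).$$
Let $(\cG_t)$ be the usual augmentation of $(\cG_t^0)$. Since $P$ has mass one,
\begin{equation}\label{future}
\mbox{for $s\ge t$, both $Y_s$ and $R_s$ are Borel functions of $(s,R_t)$.}
\end{equation}

\begin{lemma}\label{SM}
There is a Borel kernel $\hat L$ such that, for every finite $(\cG_t)$-stopping time $S$ and every bounded Borel function $\Phi$,
$$\cE[\Phi(S,R_S)|\cG_S]=\int\Phi(S,r)\,\hat L(S,Y_S;dr)\quad a.s.$$
\end{lemma}

\pf To define $\hat L(t,(z,\ux^t);\cdot)$, draw $\mu$ from $L_{[0,t\wedge1]}(z;\cdot)$. Then fill in the missing entries of $\ux^t$ independently from $\mu/\mu(\cX)$, or with the value $1$ if $\mu=0$.

The law of $\uX^t$ given $P$ depends only on $P|_{[0,t]}$. So, by (R1), the law of $P|_{(t,\infty)}$ given $\cG^0_t$ is $L_{[0,t\wedge1]}(Z_t;\cdot)$. It follows that $\hat L(t,Y_t;\cdot)$ is the law of $R_t$ given $\cG_t^0$.

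We claim that $t\mapsto\hat L(t,Y_t;\cdot)$ is a.s. weakly right continuous. Almost surely, $L_{[0,t\wedge1]}(Z_t;\cdot)$ is carried by measures of mass $1-Z_t$ for rational $t$, and hence for all $t$ by (R2). Almost surely, $Z_t<1$ for all $t<\max_iX_i$. Also $\uX^s=\uX^t$ for $s>t$ close to $t$. Since $\mu\mapsto\mu/\mu(\cX)$ is continuous away from $0$, the claim follows from (R2).

Let $S_k:=2^{-k}(\lfloor2^kS\rfloor+1)$ and $\Gamma\in\cG_S$. Up to null sets, $\Gamma\cap\{S_k=s\}\in\cG_s^0$. So for continuous $F$,
$$\cE[1_\Gamma F(R_{S_k})]=\cE\Big[1_\Gamma\int F(r)\,\hat L(S_k,Y_{S_k};dr)\Big].$$
Let $k\to\infty$, using the right continuity of $R$, and finish by a monotone class argument. $\Box$

\begin{lemma}\label{split}
Let $g:\cX^n\to[0,1]$ be Borel and $\rho:=g(\uX)$. Then
$$P|_{[0,\rho]}\perp P|_{(\rho,1]}\mid(Z_\rho,\uX).$$
\end{lemma}

\pf Fix a Borel function $F:{\cal M}\times\cX^n\to[0,1]$. Let $A^F$ be the dual optional projection of $F(R_\rho)1_{\{\rho\le t\}}$; see (B3). Let $A^1$ correspond to $F=1$. Since $A^1-A^F=A^{1-F}$ is increasing, $dA^F\le dA^1$. We will find a Borel function $\phi$ such that, almost surely,
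\begin{equation}\label{density}
dA^F_t=\phi(t,Y_t)\,dA^1_t.
\end{equation}

We begin with the jumps. For $r=(\mu,\ux)$ write $g(r):=g(\ux)$, and put
$$q^F(t,y):=\int F(r)1_{\{g(r)=t\}}\,\hat L(t,y;dr).$$
By (B3) and Lemma \ref{SM}, $\Delta A^F_S=q^F(S,Y_S)$ a.s. for every finite stopping time $S$. Both processes are optional, so they are indistinguishable. Therefore (\ref{density}) holds at the jumps of $A^1$ if we set $\phi:=q^F/q^1$ on $\{q^1>0\}$.

The continuous part of $A^F$ is $C^F_t:=\int_{[0,t]}1_{\{q^1(s,Y_s)=0\}}dA^F_s$. Write $s_j=j2^{-k}$ and $\Delta_j=C^F_{s_{j+1}}-C^F_{s_j}$. By the definition of $A^F$,
$$\cE[\Delta_j|\cG_{s_j}]=\cE\big[F(R_\rho)1_{\{q^1(\rho,Y_\rho)=0,\ s_j<\rho\le s_{j+1}\}}\,\big|\,\cG_{s_j}\big].$$
By (\ref{future}), the variable on the right is a Borel function of $R_{s_j}$. By Lemma \ref{SM}, its conditional expectation equals $e_{k,j}(Y_{s_j})$ for some Borel function $e_{k,j}$. Doob's inequality gives
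$$\cE\Big[\sup_l\Big|\sum_{j\le l}(\Delta_j-e_{k,j}(Y_{s_j}))\Big|^2\Big]\le4\,\cE\Big[\sum_j\Delta_j^2\Big]\le4\,\cE\big[C_1^F\max_j\Delta_j\big].$$
The right side tends to $0$ as $k\to\infty$, because $C^F$ is continuous, constant after time $1$, and square integrable. Hence, along a subsequence of $k$, we have almost surely, for all $t<t'$ simultaneously,
$$C^F_{t'}-C^F_t=\lim_k\sum_{t<j2^{-k}\le t'}e_{k,j}(Y_{j2^{-k}}).$$
By (\ref{future}), the right side is a Borel function of $(t,t',R_t)$. The same applies to $C^1$. With the convention $0/0=0$, put
$$V_t:=\limsup_{m\to\infty}\frac{C^F_{t+1/m}-C^F_t}{C^1_{t+1/m}-C^1_t}.$$
We have shown that a.s. $V_t=\Phi(t,R_t)$ for all $t$, where $\Phi$ is Borel with values in $[0,1]$. By Lebesgue's differentiation theorem, applied after the time change by $C^1$, we have $dC^F=V\,dC^1$.

If $S$ is a finite stopping time, then $V_S$ is $\cG_S$-measurable, because the filtration is right continuous. So Lemma \ref{SM} gives
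$$V_S=\phi_0(S,Y_S)\ \ \mbox{a.s.},\qquad\phi_0(t,y):=\int\Phi(t,r)\,\hat L(t,y;dr).$$
Apply this to $S_a\wedge1$, where $S_a:=\inf\{t:C^1_t>a\}$. We obtain
$$\cE\int|V_t-\phi_0(t,Y_t)|\,dC^1_t=\int_0^\infty\cE\big[|V_{S_a}-\phi_0(S_a,Y_{S_a})|\,;\,S_a<\infty\big]\,da=0.$$
Setting $\phi:=\phi_0$ on $\{q^1=0\}$ proves (\ref{density}).

Let $h$ be bounded and Borel. The process $U_t:=h(t,P|_{[0,t]},\uX^t)$ is optional, so
$$\cE[U_\rho F(R_\rho)]=\cE\int U_t\,dA_t^F=\cE\int U_t\,\phi(t,Y_t)\,dA^1_t=\cE[U_\rho\,\phi(\rho,Y_\rho)].$$
As $F$ and $h$ are arbitrary, $P|_{[0,\rho]}\perp(P|_{(\rho,1]},\uX)\mid(\rho,Z_\rho,\uX^\rho)$. We may move $\uX$ into the conditioning. Since $\rho$ and $\uX^\rho$ are functions of $\uX$, the lemma follows. $\Box$

\begin{theorem}\label{line}
If $\Pi$ is a regular prior on $[0,1]$ and $n\ge1$, then $\Pi^{(\ux)}$ is set-Markov for $\alpha_n$-almost all $\ux$.
\end{theorem}

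\pf By Lemma \ref{borel}, the set $\{(\ux,t):t\in N(\Pi^{(\ux)})\}$ is Borel. By (B2), its projection $G$ is $\alpha_n$-measurable, and there is a Borel function $g$ with $g(\ux)\in N(\Pi^{(\ux)})$ for almost all $\ux\in G$. By Lemmas \ref{split} and \ref{ci}(a), $\Pi^{(\ux)}$ is Markov at $[0,g(\ux)]$ for almost all $\ux$. Hence $\alpha_n(G)=0$. $\Box$

\section{Regular priors in higher dimensions}

In the plane, the selected rectangles $[0,g(\ux)]$ can be pairwise incomparable. We will make them correspond to the rays of a binary tree, and store a bit $W$ at the root. The mass of a finite subtree always determines $W$, while the mass of an infinite subtree need not.

The bit affects the future only through certain marked nodes. An observer who sees a very deep subtree without marks concludes that all marks are very deep, so that $W$ hardly matters. In the limit, he can forget $W$ with no discontinuity in his predictions. However, there are always rays without marks, and the sample will point to one of them.

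Let ${\bf T}$ be the tree of finite binary words, with root $o$, and let $|v|$ be the depth of $v$. A {\em subtree} is a nonempty set of nodes closed under taking prefixes. Let $M\in\{0,1,\ldots,\infty\}$, and for each $v$ let $\gamma_v$ be one of the two children of $v$. The pairs $(M,\gamma)$ form a compact space.

We declare the root {\em clear}. A child $w$ of $v$ is clear if $v$ is clear and either $|v|<M$ or $w=\gamma_v$. All other nodes are {\em marked}. Let $\tau$ be the ray obtained by following $\gamma$ from the root. If $M<\infty$, there are exactly $2^M$ clear rays, and $\tau$ is one of them.

Under the prior, $M$ and the $\gamma_v$ are independent, each $\gamma_v$ is uniform, and $M=m$ with probability
$$p_m:=\frac13\Big(\frac23\Big)^m,\qquad m=0,1,\ldots$$
The relevant property of these weights is that $\sum_m2^mp_m=\infty$.

The {\em pattern} of $(M,\gamma)$ on a subtree $T$ is the set $C$ of clear nodes in $T$. Given a pattern, let $D$ be the set of nodes of $C$ which have a child in $T$. We call a finite $m$ {\em compatible} with $(T,C)$ if
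\begin{itemize}
\item[(i)] every node of $T$ of depth at most $m$ lies in $C$, and
\item[(ii)] no node of depth at least $m$ has both its children in $C$.
\end{itemize}
If $m$ is not compatible, no pair $(m,\gamma)$ has pattern $C$. If $m$ is compatible, then $(m,\gamma)$ has pattern $C$ exactly when $\gamma_v$ has a prescribed value for each $v\in D$ with $|v|\ge m$. This value is the child of $v$ in $C$ if there is one, and the child outside $T$ otherwise. Put
$$w_m(T,C):=p_m\,2^{\#\{v\in D:\,|v|<m\}}\,1_{\{m\ {\rm compatible}\}}.$$

We call $(T,C)$ {\em singular} if $T$ is infinite and $C=T$. Define a law $\Lambda_{T,C}$ for $(M,\gamma)$ as follows.
\begin{itemize}
\item If $(T,C)$ is singular, then $M=\infty$ and the $\gamma_v$ are independent and uniform.
\item Otherwise, $M=m$ with probability proportional to $w_m(T,C)$. Given $M=m$, the prescribed $\gamma_v$ take their prescribed values and the others are independent and uniform.
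\end{itemize}
In the second case $T$ is finite or contains a marked node, so $0<\sum_mw_m<\infty$. Note that $\Lambda_{\{o\},\{o\}}$ is the prior law of $(M,\gamma)$.

The next two lemmas show that these laws are continuous and consistent.

\begin{lemma}\label{cont}
Fix $(M,\gamma)$ with $M<\infty$. Let $T_k,T$ be subtrees with $1_{T_k}\to1_T$ pointwise, and let $C_k,C$ be the patterns on them. Then $\Lambda_{T_k,C_k}\to\Lambda_{T,C}$ weakly.
\end{lemma}

\pf Up to any fixed depth, $T_k$ and $T$ agree for large $k$. A node with two clear children has depth less than $M$. So for each $m$, conditions (i) and (ii) involve only boundedly many levels, and $w_m(T_k,C_k)=w_m(T,C)$ for large $k$. For compatible $m$, the conditional laws of $\gamma$ given $m$ also converge, since the prescription at $v$ depends only on $v$ and its children.

If $T$ is finite, then $T_k=T$ for large $k$. If $T$ contains a marked node $v$, then so does $T_k$ for large $k$, and only the values $m<|v|$ have positive weight. The lemma follows in both cases.

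In the remaining case $(T,C)$ is singular. Every $m\ge M$ is compatible, and $D$ contains a node of each depth. Hence
$$\sum_mw_m(T,C)\ge\sum_{m\ge M}2^mp_m=\infty.$$
So the first coordinate tends to $\infty$ in probability under $\Lambda_{T_k,C_k}$, whether or not $(T_k,C_k)$ is singular. Given that this coordinate equals $m$, the $\gamma_v$ with $|v|<m$ are independent and uniform. This proves the convergence. $\Box$

\begin{lemma}\label{consist}
Let $T\subseteq T'$ be subtrees and let $C$ be a pattern on $T$. Under $\Lambda_{T,C}$, the conditional law of $(M,\gamma)$ given its pattern $C'$ on $T'$ is $\Lambda_{T',C'}$.
\end{lemma}

\pf If $(T,C)$ is singular, then $C'=T'$ a.s. and the two laws coincide. Suppose that it is not singular, so that $M<\infty$ a.s.

Assume first that $T'\setminus T$ is finite. Then $(T',C')$ is not singular. Let $D'\supseteq D$ be the set associated with it. Given $M=m$, the pattern $C'$ has probability $2^{-\#\{v\in D'\setminus D:\,|v|\ge m\}}$ if $m$ is compatible with $(T',C')$, and $0$ otherwise. Multiplying by $w_m(T,C)$ gives $2^{-\#(D'\setminus D)}w_m(T',C')$, and Bayes' formula gives the result.

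In general, apply this to $T'_k:=T\cup\{v\in T':|v|\le k\}$. Let $k\to\infty$, using martingale convergence and Lemma \ref{cont}. $\Box$

\vspace{3mm}

We now place the tree in the square. If $d>2$, we append $d-2$ zero coordinates to all the points below. Let $[a_v,b_v]$ be the interval indexed by $v$ in the construction of the middle-third Cantor set, and let $\bar u$ be the point of that set indexed by a ray $u$. Define
$$s_v:=\Big(\frac{a_v}2,\frac{1-b_v}2\Big),\qquad t_u:=\Big(\frac{\bar u}2,\frac{1-\bar u}2\Big),\qquad y_u:=\Big(\frac{2+\bar u}3,\frac{2+\bar u}3\Big).$$
For nonempty $B\in\Au$, the set $T(B):=\{v:s_v\in B\}$ is a subtree. Since $s_v\le t_u$ exactly when $\bar u\in[a_v,b_v]$, the subtree $T([0,t_u])$ is the ray $u$. If $B$ contains some $y_u$, then $T(B)={\bf T}$.

Fix $\varepsilon\in(0,1)$. Choose positive numbers $\beta_l$, $l\ge1$, and $\eta_v$, $v\in{\bf T}$, such that every sum
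$$\sum_lk_l\beta_l+\sum_vk_v\eta_v,\qquad k_l\in\{0,\ldots,4^l\},\quad k_v\in\{0,1,2,3\},$$
is less than $\varepsilon$ and determines all its digits $k_l,k_v$. It suffices to list these numbers in one sequence, and to make each of them, multiplied by its largest digit, at most a third of the preceding one.

Let $W$ be a fair bit and, for $v\ne o$, let $\xi_v$ be uniform on $\{0,\ldots,2^{|v|}-1\}$. Under the prior these variables are independent of each other and of $(M,\gamma)$. We call $(M,\gamma,W,\xi)$ a {\em configuration}. Put $e_v:=1$ if $v$ is clear and $e_v:=2+W$ if $v$ is marked. Define the positive masses
$$\mu_o:=\eta_o+W\sum_{l\ge1}\beta_l,\qquad\mu_v:=e_v\eta_v+\xi_v\beta_{|v|}\quad(v\ne o),$$
and the probability measure
\begin{equation}\label{prior2}
P:=\sum_v\mu_v\delta_{s_v}+\Big(1-\sum_v\mu_v\Big)\delta_{y_\tau}.
\end{equation}

Let $B\ne\emptyset$ and $T=T(B)$. If $y_\tau\in B$, then $P_B=1$. Otherwise $P_B$ equals
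\begin{equation}\label{state}
z=\sum_{v\in T}e_v\eta_v+\sum_{l\ge1}\Big(W+\sum_{v\in T,\,|v|=l}\xi_v\Big)\beta_l,
\end{equation}
and
\begin{equation}\label{outside}
P|_{B^c}=\sum_{v\notin T}\mu_v\delta_{s_v}+\Big(1-z-\sum_{v\notin T}\mu_v\Big)\delta_{y_\tau}.
\end{equation}
The number $z$ determines the pattern $C$ on $T$. It also determines $W$ when $(T,C)$ is not singular. Indeed, $W$ can be read from the digit of a marked node, or, if $T$ is finite, from the coefficient of $\beta_l$ for large $l$.

\begin{proposition}\label{regular}
The law of (\ref{prior2}) is a regular $\cQ$-Markov prior.
\end{proposition}

\pf Let $B\ne\emptyset$ and $T=T(B)$. Call $z$ a {\em state at} $B$ if it has the form (\ref{state}) for some configuration, and the pattern $C$ read from it satisfies $\Lambda_{T,C}(y_\tau\notin B)>0$.

For a state $z$ we define a law $\pi_{B,z}$ on configurations. Fix values of $W$ and $(\xi_v)_{v\in T}$ consistent with $z$. Draw $(M,\gamma)$ from $\Lambda_{T,C}(\cdot\mid y_\tau\notin B)$, and draw the remaining $\xi_v$ independently from their prior laws. Then $P_B=z$ under $\pi_{B,z}$.

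Let $L_B(z;\cdot)$ be the law of (\ref{outside}) under $\pi_{B,z}$. It does not depend on the values that we fixed. These enter (\ref{outside}) only through the value of $W$ at marked nodes. Either $W$ is determined by $z$, or $(T,C)$ is singular and $\pi_{B,z}$ produces no marked nodes.

If $z$ is not a state, in particular if $z=1$, let $L_B(z;\cdot)$ be the point mass at the zero measure. Let $L_\emptyset(z;\cdot)$ be the prior. All these kernels are Borel in $(B,z)$, since $T(B)$ and the digits of $z$ are.

Let $B\subseteq B'$ and $T'=T(B')$, and work either under the prior or under $\pi_{B,z}$. Condition on the pattern $C'$ on $T'$, on $W$, on $(\xi_v)_{v\in T'}$, and on the event $\{y_\tau\notin B'\}$. By Lemma \ref{consist}, $(M,\gamma)$ then has law $\Lambda_{T',C'}(\cdot\mid y_\tau\notin B')$. The other $\xi_v$ remain independent, with their prior laws. Thus $P_{B'}$ is a.s. either $1$ or a state at $B'$, and
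\begin{equation}\label{tower}
L_{B'}(P_{B'};\cdot)\mbox{ is the conditional law of $P|_{(B')^c}$ given $P|_{B'}$.}
\end{equation}
Under the prior this is (R1).

For $B\neq\emptyset$, let $Q_{BB'}(z;\cdot)$ be the law of $P_{B'}$ under $\pi_{B,z}$ if $z$ is a state at $B$, and $\delta_1$ if it is not. Let $Q_{\emptyset B'}(z;\cdot)$ be the prior law of $P_{B'}$. The Chapman--Kolmogorov equation follows from (\ref{tower}) when $B=\emptyset$ or $z$ is a state. In the other cases both sides are $\delta_1$. So the prior is $\cQ$-Markov.

It remains to check (R2), which we do for every configuration with $M<\infty$. Let $B_k\downarrow B$. If $B=\emptyset$, then $B_k=\emptyset$ for large $k$. If $y_\tau\in B$, all the kernels are concentrated at the zero measure. Otherwise $y_\tau\notin B_k$ for large $k$, $P_{B_k}\to P_B$ and $T(B_k)\downarrow T(B)$. In defining the kernels we may use the true values of $W$ and $\xi$.

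If $T(B)\ne{\bf T}$, then for large $k$ the set $B_k$ contains no point $y_u$. So the conditioning on the position of $y_\tau$ is vacuous, and $P_{B_k},P_B$ are states. The measure (\ref{outside}) is jointly continuous in $z$, $T$ and the configuration. The convergence follows from Lemma \ref{cont}.

If $T(B)={\bf T}$, the pattern determines $M$, and under $\Lambda_{{\bf T},C}$ the ray $\tau$ is uniform on the $2^M$ clear rays. These include the true ray, so $P_B$ is a state, and so is $P_{B_k}$ for large $k$. Since there are finitely many clear rays $u$, the sets $B_k$ and $B$ contain the same points $y_u$ among them for large $k$. The kernels then coincide. $\Box$

\vspace{3mm}

We have reached the counterexample announced in the Introduction.

\begin{theorem}\label{plane}
For every $d\ge2$ and $\varepsilon\in(0,1)$ there is a regular $\cQ$-Markov prior $\Pi$ on $[0,1]^d$ such that, for every $n\ge1$,
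$$\alpha_n\{\ux:N(\Pi^{(\ux)})\ne\emptyset\}\ge1-\varepsilon^n.$$
In particular, the posterior fails to be set-Markov with at least this probability.
\end{theorem}

\pf Let $\Pi$ be the prior of Proposition \ref{regular}. Each observation is one of the points $s_v$ or is $y_\tau$. With probability at least $1-\varepsilon^n$, some observation equals $y_\tau$.

Consider a sample with $r\ge1$ entries equal to $y_u$ and the others equal to $s_{v_1},\ldots,s_{v_{n-r}}$. For almost all such samples, the posterior law of the configuration is its prior law given $\tau=u$, reweighted by
$$\Big(1-\sum_v\mu_v\Big)^r\ \prod_{i=1}^{n-r}\mu_{v_i}>0.$$
So these two laws are equivalent. Given $\tau=u$, the variables $M,W,\xi$ keep their prior law.

Let $B=[0,t_u]$. The restriction $P|_B$ determines $W$ through $\mu_o$. Since $M<\infty$, there are marked nodes, and they all lie off the clear ray $u$. So $P|_{B^c}$ determines $W$ as well. If the posterior were Markov at $B$, then by Lemma \ref{ci}(b), $W$ would be a.s. a function of $P_B$. By equivalence, the same would hold under the prior given $\tau=u$.

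Let $u_l$ be the node of depth $l$ on $u$. By (\ref{state}), $P_B$ is a function of the sequence $(W+\xi_{u_l})_{l\ge1}$. Given $W=0$, the terms of this sequence are independent and uniform on $\{0,\ldots,2^l-1\}$. Given $W=1$, they are independent and uniform on $\{1,\ldots,2^l\}$. These two laws agree on $\prod_l\{1,\ldots,2^l-1\}$, which has probability
$$\prod_{l\ge1}(1-2^{-l})>0.$$
Hence $W$ is not a function of $P_B$, and $t_u\in N(\Pi^{(\ux)})$. $\Box$

\begin{corollary}
Fix $n\ge1$. Every regular prior on $[0,1]^d$ has an almost surely set-Markov posterior if and only if $d=1$.
\end{corollary}

\pf Combine Theorems \ref{line} and \ref{plane}. $\Box$

\vspace{3mm}

{\em Comment}: The mean of the prior (\ref{prior2}) has atoms and does not have full support. We do not decide whether a regular counterexample with uniform mean exists for $d\ge2$.

\appendix

\section{Two elementary lemmas}

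\begin{lemma}\label{ci}
Let $U,V,Z,X$ take values in standard Borel spaces.

(a) If $U\perp V\mid(Z,X)$, then for almost all $x$ we have $U\perp V\mid Z$ under the conditional law given $X=x$.

(b) Suppose that $U\perp V\mid Z$, and that a bounded variable $W$ is a.s. a function of $(U,Z)$ and also of $(V,Z)$. Then $W$ is a.s. a function of $Z$.
\end{lemma}

\pf (a) Let $k(z,x;\cdot)$ be the law of $V$ given $(Z,X)=(z,x)$. For Borel sets $\Gamma,\Gamma'$ and almost all $x$,
$$\cE[(1_\Gamma(V)-k(Z,x;\Gamma))\,1_{\Gamma'}(U,Z)\mid X=x]=0.$$
Let $\Gamma$ and $\Gamma'$ run through countable generating algebras.

(b) We have $\cE[W^2|Z]=\cE[W|Z]^2$. $\Box$

\begin{lemma}\label{levy}
Let $\zeta_j$ be independent fair bits, and let $\sum_j|r_j|<\infty$ with infinitely many $r_j\ne0$. Then the law of $\sum_jr_j\zeta_j$ has no atoms.
\end{lemma}

\pf This is a special case of a theorem of L\'evy. Choose a subsequence with $0<|r_{j_{i+1}}|\le|r_{j_i}|/3$. The sum along it determines all the bits $\zeta_{j_i}$, so it has no atoms. The rest of the sum is independent of it. $\Box$

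\section{Results quoted from the literature}

{\bf (B1)} Let $E$ be a Borel subset of a product of two Polish spaces, with all sections $E_x$ $\sigma$-compact. Then its projection on the first factor is Borel (Arsenin--Kunugui), and $E$ is a countable union of Borel sets with compact sections (Saint Raymond). See Kechris (1995), Theorems 18.18 and 35.46.

\vspace{2mm}

\noindent{\bf (B2)} An injective Borel map between standard Borel spaces has Borel image and Borel inverse. Any two uncountable standard Borel spaces are Borel isomorphic. The projection of a Borel subset of a product of Polish spaces is universally measurable, and the set has a universally measurable selection (Jankov--von Neumann). For any given probability measure, this selection agrees almost everywhere with a Borel function. See Kechris (1995), Theorems 15.1, 15.6, 18.1 and 21.10.

\vspace{2mm}

\noindent{\bf (B3)} Assume the usual conditions, and let $K$ be a bounded, right continuous, increasing process with $K_{0-}=0$, not necessarily adapted. Its dual optional projection is the unique adapted right continuous increasing process $A$, with $A_{0-}=0$, such that $\cE\int U\,dK=\cE\int U\,dA$ for all bounded optional $U$. It satisfies $\cE[A_\infty^2]\le4\cE[K_\infty^2]$, and $\Delta A_S=\cE[\Delta K_S|\cG_S]$ for every finite stopping time $S$. Two optional processes which agree a.s. at every finite stopping time are indistinguishable. See Dellacherie and Meyer (1978, 1982), Chapters IV and VI.

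\vspace{2mm}

\noindent{\bf (B4)} If $h$ is a square integrable function of $d$ independent variables, then ${\rm Var}(h)\le\sum_{i=1}^d\cE[{\rm Var}_i(h)]$, where ${\rm Var}_i$ is the variance in the $i$-th variable with the others fixed. This is the Efron--Stein inequality; see Steele (1986).

\begin{thebibliography}{99}

\bibitem{b04} R.M. Balan, Q-Markov random probability measures and their posterior distributions, Stochastic Process. Appl. 109 (2004) 295--316; arXiv:math/0412349.

\bibitem{b07} R.M. Balan, Markov jump random c.d.f.'s and their posterior distributions, Stochastic Process. Appl. 117 (2007) 359--374.

\bibitem{bi} R.M. Balan and B.G. Ivanoff, A Markov property for set-indexed processes, J. Theoret. Probab. 15 (2002) 553--588.

\bibitem{bgs} K. Bara\'nski, Y. Gutman and A. \'Spiewak, Regularity of almost-surely injective projections in Euclidean spaces, preprint (2023).

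\bibitem{dm} C. Dellacherie and P.-A. Meyer, Probabilities and Potential (1978) and Probabilities and Potential B (1982), North-Holland, Amsterdam.

\bibitem{doksum} K. Doksum, Tailfree and neutral random probabilities and their posterior distributions, Ann. Probab. 2 (1974) 183--201.

\bibitem{dp} L.E. Dubins and J. Pitman, A divergent, two-parameter, bounded martingale, Proc. Amer. Math. Soc. 78 (1980) 414--416.

\bibitem{ferguson} T.S. Ferguson, A Bayesian analysis of some nonparametric problems, Ann. Statist. 1 (1973) 209--230.

\bibitem{gs} R.K. Getoor and M.J. Sharpe, The Markov property at co-optional times, Z. Wahrsch. Verw. Gebiete 48 (1979) 201--211.

\bibitem{james} L.F. James, Poisson calculus for spatial neutral to the right processes, Ann. Statist. 34 (2006) 416--440.

\bibitem{kechris} A.S. Kechris, Classical Descriptive Set Theory (1995), Springer, New York.

\bibitem{millar} P.W. Millar, A path decomposition for Markov processes, Ann. Probab. 6 (1978) 345--348.

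\bibitem{sharpe} M. Sharpe, General Theory of Markov Processes (1988), Academic Press, Boston.

\bibitem{steele} J.M. Steele, An Efron--Stein inequality for nonsymmetric statistics, Ann. Statist. 14 (1986) 753--758.

\end{thebibliography}
\end{document}
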